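\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\PLI}{P\L{}I}
\newcommand{\kinfPLI}{$\mathcal{K}_\infty$-\PLI}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\LARGE \bf On a single formula for contraction metrics of gradient flows satisfying generalized \L{}ojasiewicz inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized \L{}ojasiewicz inequalities describe how a cost decreases along its gradient flow. Oliveira, de Oliveira, Sznaier and Sontag showed that, if the minimizer is unique and nondegenerate, the flow also admits a global contraction metric of nearly optimal rate, and is therefore semi-globally exponentially stable. Their proof builds a metric away from the minimizer and joins it to a constant one. In this paper, we define the metric on the whole space by one formula and verify contraction by one chain of inequalities. We then show that the same metric is bounded under either of their two curvature conditions, which recovers both of their theorems on global incremental exponential stability.
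\end{abstract}

\begin{keywords}
gradient flows, \L{}ojasiewicz inequality, contraction metrics
\end{keywords}

\section{Introduction}

Lower bounds on the gradient of a function in terms of its value go back to \L{}ojasiewicz \cite{Loj} and Polyak \cite{Polyak}. The Polyak--\L{}ojasiewicz inequality (\PLI) has since become a standard substitute for strong convexity in the analysis of first-order methods \cite{Karimi}, and versions with a general comparison function cover costs for which it fails \cite{OCS}. More recently, such inequalities have been shown to force smooth costs to have a nonlinear least-squares form \cite{BCR,Sontag26}.

These conditions concern the cost. Distances between trajectories are the subject of contraction theory \cite{LS}, which looks for a Riemannian metric that the flow shrinks at an exponential rate. Giesl \cite[Thms.~4.1 and 4.2]{Giesl} proved that an exponentially stable equilibrium has such a metric, of nearly optimal rate, on compact subsets of its basin of attraction and on the whole basin. The construction on the whole basin involves the solutions of the system.

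For gradient flows, Oliveira, de Oliveira, Sznaier and Sontag \cite{OOSS} obtained a global metric from the cost alone. Their main theorem assumes a generalized \PLI\ and a unique minimizer with positive definite Hessian. Its proof combines a semicontinuity argument on level sets, a piecewise linear majorant, and a lemma for interpolating between metrics. We keep their choice of a metric of the form $e^{2g(f(x))}I$, and choose $g$ so that none of these three steps is needed.

This paper makes three contributions:
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \cite{OOSS}, with the same hypotheses, regularity and rate. Beyond calculus, it uses only the differentiable dependence of solutions on initial conditions.
\item We deduce the two global incremental stability theorems of \cite{OOSS} from the same metric, in each case by checking that one integral converges.
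\item We show by an example that the arbitrarily small loss of rate in the main theorem cannot be removed.
\end{enumerate}

\section{Preliminaries}

\subsection{Stability Notions}

Let $F:\R^n\to\R^n$ be of class $C^1$, and let $\varphi(t,x)$ be the solution of
\begin{equation}\label{eq:ode}
\dot x=F(x)
\end{equation}
starting at $x$. We write $\|\cdot\|$ for the Euclidean norm, $a_+:=\max\{a,0\}$, and $\dot V:=\nabla V^\top F$ for the orbital derivative of a $C^1$ function $V$. Matrix functions are differentiated entrywise.

An equilibrium $x^\ast$ is \emph{semi-globally exponentially stable} (SGES) with rate $\kappa>0$ if, for some continuous $h:\R^n\to[0,\infty)$,
\begin{equation}
\|\varphi(t,x)-x^\ast\|\le h(x)e^{-\kappa t},\quad \forall x\in\R^n,\ t\ge0.
\end{equation}

\begin{definition}
We call \eqref{eq:ode} \emph{incrementally exponentially stable} (IES) on a forward invariant set $K$, with rate $\kappa>0$ and overshoot $c$, if for all $x,y\in K$ and $t\ge0$,
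\begin{equation}\label{eq:ies}
\|\varphi(t,x)-\varphi(t,y)\|\le c\,e^{-\kappa t}\|x-y\|.
\end{equation}
When $K=\R^n$, we call it \emph{globally} IES.
\end{definition}

If $K$ contains an equilibrium $x^\ast$, the choice $y=x^\ast$ shows that $x^\ast$ is exponentially stable in $K$.

\subsection{Gradient Flows and the Generalized \PLI}

Throughout, as in \cite{OOSS}, the cost $f:\R^n\to\R$ is of class $C^2$, bounded below and proper, so that its sublevel sets are compact. We subtract a constant to arrange that $\min f=0$, and write
\[
\lambda(x):=\lambda_{\min}(\nabla^2f(x)),
\]
which is a continuous function of $x$. The cost is nonincreasing along the gradient flow
\begin{equation}\label{eq:flow}
\dot x=-\nabla f(x),
\end{equation}
so solutions stay in compact sets and exist for all $t\ge0$.

\begin{definition}
The cost satisfies a \kinfPLI\ if
\begin{equation}\label{eq:pli}
\|\nabla f(x)\|\ge\alpha(f(x)),\quad\forall x\in\R^n,
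\end{equation}
where $\alpha:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded, with $\alpha(0)=0$.
\end{definition}

\subsection{Contractivity under Conformal Metrics}

\begin{definition}[\cite{Giesl}]
A \emph{Riemannian metric} is a $C^1$ map $M$ from $\R^n$ to the symmetric positive definite $n\times n$ matrices. With $J$ the Jacobian of $F$, put
\begin{equation}\label{eq:LM}
\mathcal L_M(x):=\max_{v^\top Mv=1}\tfrac12v^\top\big(MJ+J^\top M+\dot M\big)v,
\end{equation}
all matrices being evaluated at $x$. If $\mathcal L_M\le-\kappa<0$ on $\R^n$, then $M$ is a \emph{global contraction metric} of rate $\kappa$.
\end{definition}

Take $M=e^{2V}I$ with $V\in C^1$, and the flow \eqref{eq:flow}. Then $J=-\nabla^2f$ and $\dot M=2\dot VM$. In terms of the unit vector $u=e^Vv$, the quantity maximized in \eqref{eq:LM} is $\dot V-u^\top\nabla^2f\,u$, so
\begin{equation}\label{eq:conformal}
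\mathcal L_M=\dot V-\lambda .
\end{equation}

The passage from a metric to Euclidean estimates is the usual one of contraction theory \cite{LS,Sontag10}. We include its proof.

\begin{proposition}\label{prop:euclid}
If $V\ge0$ and $M=e^{2V}I$ is a global contraction metric of rate $\kappa$ for \eqref{eq:flow}, then for all $x,y\in\R^n$ and $t\ge 0$,
\begin{equation}\label{eq:euclid}
\|\varphi(t,x)-\varphi(t,y)\|\le c(x,y)\,e^{-\kappa t}\|x-y\|,
\end{equation}
where $c(x,y):=\int_0^1e^{V(y+r(x-y))}\,dr$ is continuous.
\end{proposition}

\begin{proof}
Put $\gamma(r)=y+r(x-y)$. The vector $w(t,r)=\partial_r\varphi(t,\gamma(r))$ solves $\dot w=Jw$ along the trajectory from $\gamma(r)$, with $w(0,r)=x-y$. By \eqref{eq:LM}, $E=w^\top Mw$ satisfies $\dot E\le-2\kappa E$. Since $M\succeq I$,
\[
\|w(t,r)\|\le E^{1/2}\le e^{-\kappa t}e^{V(\gamma(r))}\|x-y\|.
\]
Integration over $r\in[0,1]$ gives \eqref{eq:euclid}.
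\end{proof}

\section{A Contraction Metric for \kinfPLI\ Functions}

By \eqref{eq:conformal} and Proposition~\ref{prop:euclid}, the task is to find a $C^1$ function $V\ge0$ with $\dot V\le\lambda-\kappa$. In this section we write one down. Its existence gives SGES, and whenever it is bounded the flow is globally IES.

\subsection{Semi-global Exponential Stability and Compact Sets}

\begin{assumption}\label{ass}
The cost satisfies a \kinfPLI\ and has exactly one global minimizer $x^\ast$, at which $\lambda(x^\ast)\ge\nu>0$.
\end{assumption}

Given a rate $\kappa\in(0,\nu)$, define
\begin{align}
q(x)&:=\frac{(\kappa-\lambda(x))_+}{\|\nabla f(x)\|^2}\quad(x\ne x^\ast),\qquad q(x^\ast):=0,\label{eq:q}\\
p(s)&:=\sup_{z\in\R^n}\,q(z)\big(1-|s-f(z)|\big),\label{eq:p}\\
V(x)&:=\int_0^{f(x)}p(s)\,ds.\label{eq:V}
\end{align}
The following is \cite[Thm.~1]{OOSS}, with the metric specified.

\begin{theorem}\label{thm:main}
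Let Assumption~\ref{ass} hold, let $\epsilon\in(0,\nu)$, and take $\kappa=\nu-\epsilon$. Then $M=e^{2V}I$ is a $C^1$ Riemannian metric with
\begin{equation}
M(x)\succeq I,\qquad\mathcal L_M(x)\le-\nu+\epsilon,\qquad\forall x\in\R^n,
\end{equation}
and $x^\ast$ is \emph{semi-globally exponentially stable} with rate $\nu-\epsilon$.
\end{theorem}

The verification is in the appendix, and the idea is as follows. The Euclidean metric falls short of the rate $\kappa$ by $(\kappa-\lambda)_+$, while the factor $e^{2V}$ improves the rate by $p(f)\|\nabla f\|^2$. Hence any continuous $p$ with $p(f(x))\ge q(x)$ will do. Because $\kappa<\nu$, there is no shortfall near the only zero of $\nabla f$, so $q$ has no singularity. Formula \eqref{eq:p} places a tent of height $q(z)$ over the value $f(z)$ and takes the upper envelope of these tents.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, for each $\epsilon\in(0,\nu)$ the flow \eqref{eq:flow} is IES with rate $\nu-\epsilon$ on every compact forward invariant set $K$. If $x^\ast\in K$, then $x^\ast$ is exponentially stable in $K$.
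\end{corollary}

\subsection{Global Incremental Exponential Stability}

Two additional hypotheses are considered in \cite{OOSS}. The first restricts where the Hessian may be small.

\begin{definition}[\cite{OOSS}]
For $m>0$, the cost is $m$-\emph{state-bounded concave} if $\lambda\ge m$ outside a bounded set.
\end{definition}

\begin{theorem}\label{thm:state}
Let Assumption~\ref{ass} hold and let $f$ be $m$-state-bounded concave. Then \eqref{eq:flow} is \emph{globally IES} with every rate $\kappa\in(0,\nu)$ such that $\kappa\le m$. In particular, $x^\ast$ is globally exponentially stable.
\end{theorem}

The second allows bounded negative curvature on unbounded sets, in exchange for faster growth of the gradient.

\begin{definition}[\cite{OOSS}]
For $m>0$, the cost is $m$-\emph{magnitude-bounded concave} if $\lambda>-m$ on $\R^n$. A \kinfPLI\ is a \emph{strong}-\PLI\ if $\int_1^\infty\alpha(s)^{-2}\,ds<\infty$.
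\end{definition}

\begin{theorem}\label{thm:magnitude}
Let Assumption~\ref{ass} hold with a strong-\PLI, and let $f$ be $m$-magnitude-bounded concave. Then \eqref{eq:flow} is \emph{globally IES} with every rate $\kappa\in(0,\nu)$. In particular, $x^\ast$ is globally exponentially stable.
\end{theorem}

These are \cite[Thms.~2 and 3]{OOSS}. They are stated there without rates, with the remark that the argument can be adapted to give nearly optimal ones. Both are proved in the appendix from one observation: $p(s)$ depends only on points whose cost is within $1$ of $s$. Decay of $q$ therefore passes to $p$, and under either hypothesis $V$ is bounded.

\subsection{Discussion}

The proof in \cite{OOSS} aims at the rate $\nu$ away from $x^\ast$. It maximizes $\nu-\lambda$ over level sets, proves that the maximum is upper semicontinuous, chooses a strictly positive piecewise linear majorant, and divides it by $\alpha^2$. The quotient blows up at the minimum value. A neighborhood of $x^\ast$ must then be removed, and the metric is extended across it by a cutoff and a region-by-region verification \cite[Lemma~3]{OOSS}.

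In \eqref{eq:q} we give up $\epsilon$ at the start, and we divide before majorizing. The quotient is then continuous on all of $\R^n$, and there is nothing to extend. The envelope \eqref{eq:p} is locally Lipschitz by its form, so the regularity of maxima over level sets never comes up. Likewise, the proof of \cite[Thm.~2]{OOSS} uses a second metric, adapted from \cite[Thm.~4.1]{Giesl}, and cuts it off at large values of the cost. Here $V$ becomes constant at such values with no modification.

Several ingredients are borrowed. Identity \eqref{eq:conformal} is a case of \cite[Lemma~2.7]{Giesl}, and using the decrease of a Lyapunov function to make up for missing contraction is also the method of \cite{Giesl}. Taking the exponent to be a nonlinear function of the cost is the idea of \cite{OOSS}. Rescaling a Lyapunov function by integrating a majorant of a quotient is familiar from Sontag and Teel \cite{ST}, and \eqref{eq:p} is a variant of the supremum of cones in McShane's extension formula \cite{McShane}.

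\begin{remark}
The proof of Theorem~\ref{thm:main} uses \eqref{eq:pli} only to exclude critical points other than $x^\ast$. Thus Theorems~\ref{thm:main} and \ref{thm:state} and Corollary~\ref{cor} remain true if the \kinfPLI\ is replaced by this weaker condition. For instance, Theorem~\ref{thm:main} holds for $f(x)=\log(1+\|x\|^2)$, which satisfies no \kinfPLI\ because it is unbounded and has a bounded gradient.
\end{remark}

\section{Example}

We show that no $C^1$ metric need exist for $\epsilon=0$. Define $f\in C^2(\R)$ by $f(0)=f'(0)=0$ and
\begin{equation}
f''(x)=1-\tfrac12\min\{\sqrt{|x|},1\}.
\end{equation}
From $\frac12\le f''\le1$ we get $x^2/4\le f(x)\le x^2/2$ and $|f'(x)|\ge|x|/2$. Hence $f$ is proper, and Assumption~\ref{ass} holds with $x^\ast=0$, $\nu=1$ and $\alpha(s)=\sqrt{s/2}$.

Every Riemannian metric on $\R$ has the form $M=e^{2U}$ with $U\in C^1$. By \eqref{eq:conformal}, the bound $\mathcal L_M\le-1$ reads $U'f'\ge1-f''$. For $0<x\le1$ we have $0<f'(x)\le x$, so this would force
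\begin{equation}
U'(x)\ge\frac{1}{2\sqrt x},
\end{equation}
contradicting the continuity of $U'$ at $0$. This flow therefore has global contraction metrics of every rate in $(0,\nu)$, and none of rate $\nu$.

\section{Conclusion}

We gave one formula for a global contraction metric of a gradient flow whose cost is proper and has a single, nondegenerate, critical point. It proves the semi-global exponential stability theorem of \cite{OOSS} without interpolating between metrics, for a range of rates that cannot be enlarged in general. Under the curvature hypotheses of \cite{OOSS} the same metric is bounded, and the flow is globally incrementally exponentially stable.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By \eqref{eq:pli}, $\nabla f$ vanishes only at $x^\ast$. Since $\lambda(x^\ast)>\kappa$, the numerator in \eqref{eq:q} vanishes on a neighborhood of $x^\ast$. Hence $q\ge0$ is continuous on $\R^n$.

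In \eqref{eq:p}, the choice $z=x^\ast$ gives $p\ge0$, and the choice $z=x$ gives $p(f(x))\ge q(x)$. Fix $R>0$. For $s\le R$, the terms with $f(z)>R+1$ are nonpositive, so the supremum may be taken over the compact set $\{f\le R+1\}$, which contains $x^\ast$. If $C$ is the maximum of $q$ on this set, each remaining term is at most $C$ and is $C$-Lipschitz in $s$. The same then holds for $p$ on $(-\infty,R]$. Thus $p$ is finite and continuous on $\R$.

It follows that $V$ is nonnegative and $C^1$, so $M\succeq I$ is a $C^1$ metric. By \eqref{eq:conformal}, at every point of $\R^n$,
\begin{align*}
\mathcal L_M&=-\lambda-p(f)\|\nabla f\|^2\le-\lambda-q\|\nabla f\|^2\\
&=-\lambda-(\kappa-\lambda)_+\le-\kappa .
\end{align*}
Proposition~\ref{prop:euclid} with $y=x^\ast$ now gives SGES with rate $\kappa$ and $h(x)=c(x,x^\ast)\|x-x^\ast\|$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

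\begin{proof}
The continuous function $c(x,y)$ in \eqref{eq:euclid} is bounded on $K\times K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:state}}

\begin{proof}
Since $\kappa\le m$, the function $q$ vanishes outside a bounded set, and hence outside $\{f\le b\}$ for some $b>0$. For $s\ge b+1$ no term in \eqref{eq:p} is positive, so $p(s)=0$. Therefore $V\le A:=\int_0^\infty p(s)\,ds<\infty$, and \eqref{eq:euclid} gives \eqref{eq:ies} on $\R^n$ with overshoot $e^A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:magnitude}}

\begin{proof}
Let $s\ge2$. A term in \eqref{eq:p} can be positive only if $f(z)>s-1$, and then $\|\nabla f(z)\|\ge\alpha(s-1)$. As $(\kappa-\lambda)_+\le\kappa+m$, we obtain
\[
p(s)\le\frac{\kappa+m}{\alpha(s-1)^2}.
\]
The right-hand side is integrable on $[2,\infty)$ by the strong-\PLI. Again $V\le A:=\int_0^\infty p(s)\,ds<\infty$, and \eqref{eq:euclid} gives \eqref{eq:ies} on $\R^n$ with overshoot $e^A$.
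\end{proof}

\end{document}
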